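# A short proof of the fast rates for the cumulated periodogram in non-regular white noise models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo and Cator showed that sieve maximum likelihood estimators of the center of symmetry and of the period of an unknown irregular signal converge faster than in the smooth case. We give a short, self-contained proof which covers both models and improves the logarithmic factor. The increment of the criterion is treated as a single Gaussian quadratic form of trace zero, and one deviation bound gives an inequality from which the rate can be read off. The period model is reduced to the same inequality by comparing the signal with one of its translates. As a complement, we show that the exponents are minimax optimal.

## 1 Introduction and main results

**The models.** Let $f$ be an unknown real 1-periodic function, square integrable over a period, with Fourier coefficients $(c_k)_{k\in\mathbb Z}$. In the *translation model*, $f$ is even and one observes
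$$dY(t)=f(t-\theta)\,dt+\varepsilon\,dW(t),\qquad |t|\le 1/2,$$
where $\theta\in\Theta=[-\tau_0,\tau_0]$, $0<\tau_0<1/4$ and $\varepsilon\to0$. In the *period model* one observes
$$dX(t)=f(t/\theta)\,dt+dW(t),\qquad |t|\le T/2,$$
where $\theta\in\Theta=[A,B]$, $0<A<B$ and $T\to\infty$. The parameter to estimate is $\theta$.

**Context.** For smooth $f$, estimators based on the cumulated periodogram converge at the rates $\varepsilon$ and $T^{-3/2}$; see [5] and [6, 2]. Castillo and Cator [3, Theorems 1.2 and 1.4] proved that the rates become faster, uniformly, over classes of irregular functions. The translation model is also the subject of their journal article [4], of which we could consult only the abstract. Theorem numbers and comparisons below refer to [3], and we know of no proof by other authors.

For the translation model, [3] splits the noise into a linear and a quadratic part, proves three maximal inequalities, and improves the rate in three rounds. The period model takes ten further lemmas, including an arithmetic study of the criterion near the rational multiples of $\theta$. Its final steps are left to the reader.

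**Main results.** We prove both theorems with one probabilistic lemma. The argument needs no splitting of the noise, no iteration on the rate in the translation model, and no rational approximation in the period model. Independently, we prove a lower bound with the same exponents.

### 1.1 Classes and estimators

Fix $0<\beta<\alpha<1$ and positive constants $\rho,L,L_1,M,K_0$. Let $S_\alpha$ be the set of $f$ such that
$$|c_1|\ge\rho,\qquad \sum_k|c_k|^2\le L^2,\qquad \sum_{|k|\le m}k^2|c_k|^2\ge Mm^{2-2\alpha}\quad\text{for all }m\ge K_0 .\tag{1.1}$$
In the translation model, $\mathcal S$ is the set of even functions in $S_\alpha$. In the period model, $\mathcal S$ is the set of $f\in S_\alpha$ with $\sum_k|k|^{2\beta}|c_k|^2\le L_1^2$. These are the classes of [3].

We write both models as $dZ=s\,dt+dW$ on an interval $I$ of length $|I|$. The table also lists the functions $\varphi_{j,\tau}$ which span the sieve of order $K$ at a trial value $\tau$; in it, $1\le k\le K$.

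| | Translation | Period |
|---|---|---|
| $Z$ | $Y/\varepsilon$ | $X$ |
| $I$ | $[-1/2,1/2]$ | $[-T/2,T/2]$ |
| $n$ | $\varepsilon^{-2}$ | $T$ |
| $s(t)$ | $\sqrt n\,f(t-\theta)$ | $f(t/\theta)$ |
| $\varphi_{j,\tau}(t)$ | $\sqrt2\cos(2\pi k(t-\tau))$ | $T^{-1/2}$, $\sqrt{2/T}\cos(2\pi kt/\tau)$, $\sqrt{2/T}\sin(2\pi kt/\tau)$ |

Up to normalization, the cumulated periodogram is
$$\Lambda_K(\tau)=\sum_j\Big(\int_I\varphi_{j,\tau}\,dZ\Big)^2 .$$
Put $\ell=\log n$, and define the cut-off and the rate by
$$(K_\alpha,r_n)=\begin{cases}\big(\lfloor n^{1/(1+2\alpha)}\rfloor,\ n^{-3/(2+4\alpha)}\big)&\text{if }\alpha\ge1/4,\\[2pt] \big(\lfloor n^{2/(1+4\alpha)}\rfloor,\ n^{-2/(1+4\alpha)}\big)&\text{if }\alpha<1/4.\end{cases}$$

The estimators are those of [3]. In the translation model, $\hat\theta$ maximizes $\Lambda_{K_\alpha}$ over $\Theta$.

In the period model, the multiples of $\theta$ are excluded by Golubev's localization [6]. Fix $0<\delta<\rho^2/L^2$ and set
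$$\mathcal E_K=\{\tau\in\Theta:\Lambda_K(\tau)\ge(1-\delta)\max_\Theta\Lambda_K\},\qquad \mathcal B(x,r)=\{\tau\in\Theta:|x/\tau-1|<r\}.$$
Let $e_K=\inf\mathcal E_K$, and let $\theta^*(K)$ maximize $\Lambda_K$ over $\mathcal B(e_K,1/4)$. If $\alpha\ge1/4$, then $\hat\theta=\theta^*(K_\alpha)$. If $\alpha<1/4$, then $\hat\theta$ maximizes $\Lambda_{K_\alpha}$ over $\mathcal B(\theta^*(K_{1/4}),T^{-2})$. Any measurable choice of maximizer is allowed, and the value is arbitrary if there is none.

### 1.2 Rates for the sieve maximum likelihood estimators

**Theorem 1.1.** *Let $\gamma=\max\{1/2,\,1/(4\alpha)\}$. In both models there is a constant $C$ such that, for $n$ large,*
$$\sup_{\theta\in\Theta,\ f\in\mathcal S}\mathbf P_{\theta,f}\big(|I|\,|\hat\theta-\theta|>C\ell^{\gamma}r_n\big)\le C/n .$$

For $\alpha\ge1/4$, the rate $r_n/|I|$ equals $\varepsilon^{3/(1+2\alpha)}$ or $T^{-(5+4\alpha)/(2+4\alpha)}$. For $\alpha<1/4$, it equals $\varepsilon^{4/(1+4\alpha)}$ or $T^{-(3+4\alpha)/(1+4\alpha)}$. Theorems 1.2 and 1.4 of [3] give these rates with the logarithm raised to the power $1/\alpha$. Since $\gamma<1/\alpha$, both follow from Theorem 1.1.

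### 1.3 Lower bounds

**Theorem 1.2.** *Suppose that $\mathcal S$ is not empty. Let $\underline r_n=r_n$ if $\alpha\ne1/4$, and $\underline r_n=r_n/\sqrt\ell$ if $\alpha=1/4$. In both models there is $\kappa>0$ such that, for $n$ large, every estimator $\tilde\theta$ satisfies*
$$\sup_{\theta\in\Theta,\ f\in\mathcal S}\mathbf P_{\theta,f}\big(|I|\,|\tilde\theta-\theta|\ge\kappa\,\underline r_n\big)\ge1/4 .$$

By Markov's inequality this implies Theorem 1.6 of [3], where $\underline r_n$ is replaced by the smaller quantity $n^{-5/(2+8\alpha)}$. It was conjectured in [3] that other estimators converge strictly faster than $\hat\theta$. Theorem 1.2 shows that any gain over $\mathcal S$ is at most logarithmic.

### 1.4 Discussion

The pointwise bound behind Lemma 2.1 is the usual Bernstein inequality for Gaussian quadratic forms [7, 1]. We reprove it in Section 4 and make it uniform with a standard grid argument.

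Serra [8, Proposition 2] compares a signal with its translates in order to place a frequency ratio near a rational number, in a smooth Bayesian setting. Lemma 2.3 rests on the same kind of comparison. Here it gives the fast local rate as well as the localization.

Theorem 1.2 uses Le Cam's two-point method with Ingster's random signs, as does [3]. The gain comes from also randomizing the harmonics on which the two hypotheses are compared. The divergence bound for two-component mixtures needed for this is known; see [9, Lemma 15], which credits Wu and Zhou.

## 2 Proofs: upper bounds

Constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\Theta$, $\delta$ and the parameters of $\mathcal S$. We take $n$ large in terms of the same quantities, and all $o(\cdot)$ terms are uniform in $\tau,\theta,f$. The norm and inner product are those of $L^2(I)$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

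### 2.1 Control of the criterion

For a symmetric finite-rank operator $R=\sum_j\lambda_j\,\psi_j\otimes\psi_j$, write $R[Z]=\sum_j\lambda_j(\int\psi_j\,dZ)^2$. This depends only on $R$, and does so linearly. Thus
$$\Lambda_K(\tau)=Q_\tau[Z],\qquad Q_\tau=\sum_j\varphi_{j,\tau}\otimes\varphi_{j,\tau}.$$
The trace of $Q_\tau$ is $K$ in the translation model and $2K+1$ in the period model, whatever $\tau$ is. Moreover $0\le Q_\tau\le2$ and $\|s\|^2\lesssim n$. This is clear in the translation model, where $Q_\tau$ is a projection, and follows from (2.4) and (2.5) below in the period model.

**Lemma 2.1.** *Let $1\le K\le n^2$. There is an event $\Omega_K$ of probability $1-O(1/n)$ on which, for all $\tau\in\Theta$ and for both $R=Q_\tau$ and $R=Q_\tau-Q_\theta$,*
$$\big|R[Z]-\langle s,Rs\rangle-\operatorname{tr}R\big|\lesssim\sqrt\ell\,\big(\|Rs\|+\|R\|_{HS}\big)+\ell .\tag{2.1}$$

The proof, a Chernoff bound followed by a union bound, is in Section 4. The rest of this section is deterministic.

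Call $\tau\in\Theta$ a *competitor* if $\Lambda_K(\tau)\ge\Lambda_K(\theta)$. For a competitor, $R=Q_\tau-Q_\theta$ has $R[Z]\ge0$ and $\operatorname{tr}R=0$. Hence, on $\Omega_K$,
$$-\langle s,Rs\rangle\lesssim\sqrt\ell\,\big(\|Rs\|+\|R\|_{HS}\big)+\ell.\tag{2.2}$$
In each model we shall turn (2.2) into
$$n\sum_{|k|\le K}|c_k|^2\sin^2(\pi ku)\lesssim\ell+\sqrt{K\ell}\,(1\wedge Ku),\tag{2.3}$$
for some $u\in[0,1/2]$ with $u\asymp|I|\,|\tau-\theta|$. The next lemma solves this inequality.

**Lemma 2.2.** *Let $f\in S_\alpha$ and $K\ge\ell^2$, and let $u\in[0,1/2]$ satisfy (2.3).*

*(a) If $K^{1+2\alpha}\le n$, then $u\lesssim\sqrt{\ell/n}\;K^{\alpha-1}$.*

*(b) If $K^{1/2+2\alpha}\le n$, then $u\lesssim\ell^{1/(4\alpha)}/K$.*

*In particular, $u\lesssim\ell^\gamma r_n$ when $K=K_\alpha$.*

*Proof.* Assume $u>0$. Since $|c_1|\ge\rho$, the last condition in (1.1) holds for all $m\ge1$, with a smaller $M$. Take $m=K\wedge\lfloor1/(2u)\rfloor$ and use $\sin(\pi ku)\ge2ku$ for $0\le k\le m$. The left side of (2.3) is then $\gtrsim nu^2(K\wedge u^{-1})^{2-2\alpha}$. With $x=Ku$ and $\nu=nK^{-2\alpha}$, this gives
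$$\nu\,(x^2\wedge x^{2\alpha})\lesssim\ell+\sqrt{K\ell}\,(1\wedge x)\le2\sqrt{K\ell}.$$

In case (b), $\nu\ge\sqrt K$, so $x\lesssim\ell^{1/(4\alpha)}$.

In case (a), $\nu\ge K$, so $x^2\wedge x^{2\alpha}\lesssim\sqrt{\ell/K}\to0$ and therefore $x<1$. The first inequality now gives $\nu x^2\lesssim\ell+\sqrt\ell\,\sqrt\nu\,x$. Hence $\sqrt\nu\,x\lesssim\sqrt\ell$, which is (a).

For $K=K_\alpha$, use (a) if $\alpha\ge1/4$ and (b) otherwise. □

### 2.2 Estimation of the center of symmetry

*Proof of Theorem 1.1 in the translation model.* Take $K=K_\alpha$ and $\tau=\hat\theta$, which is a competitor, and work on $\Omega_K$. Let $u$ be the distance from $2(\tau-\theta)$ to $\mathbb Z$. Since $2|\tau-\theta|\le4\tau_0<1$, we have $u\asymp|\tau-\theta|$.

The operator $R=Q_\tau-Q_\theta$ acts separately on each frequency $1\le k\le K$ and vanishes on the others. Put $\phi=2\pi k(\tau-\theta)$. In the orthonormal basis $\sqrt2\cos(2\pi k(t-\theta))$, $\sqrt2\sin(2\pi k(t-\theta))$, the signal has coordinates $(\sqrt{2n}\,c_k,0)$, and $R$ has matrix
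$$\begin{pmatrix}\cos^2\phi-1&\sin\phi\cos\phi\\ \sin\phi\cos\phi&\sin^2\phi\end{pmatrix}=\sin\phi\begin{pmatrix}-\sin\phi&\cos\phi\\ \cos\phi&\sin\phi\end{pmatrix}.$$
Let $\Delta^2$ be the left side of (2.3). Summing over $k$ and using $\sin^2\phi=\sin^2(\pi ku)$, we get
$$-\langle s,Rs\rangle=\|Rs\|^2=\Delta^2,\qquad \|R\|_{HS}^2=2\sum_{k=1}^K\sin^2(\pi ku)\lesssim K(1\wedge Ku)^2.$$
So (2.2) reads $\Delta^2\lesssim\sqrt\ell\,\Delta+\sqrt{K\ell}\,(1\wedge Ku)+\ell$. Absorbing the term $\sqrt\ell\,\Delta$ gives (2.3), and Lemma 2.2 concludes. □

### 2.3 Estimation of the period

Let $g$ have period at most $B$ and Fourier coefficients $b_k$. Counting the full periods in an interval $J$ gives
$$\Big|\int_J|g|^2-|J|\sum_k|b_k|^2\Big|\le B\sum_k|b_k|^2.\tag{2.4}$$
Write $Q_\tau=E_\tau E_\tau^*$, where $E_\tau x=\sum_jx_j\varphi_{j,\tau}$, and let $P_\tau$ be the orthogonal projection onto the range of $E_\tau$. By (2.4), the eigenvalues of $E_\tau^*E_\tau$ lie within $B/T$ of 1. Therefore
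$$(1-B/T)P_\tau\le Q_\tau\le(1+B/T)P_\tau.\tag{2.5}$$

The following observation controls both the global and the local behavior of the criterion.

**Lemma 2.3.** *If $g$ is $\theta$-periodic with Fourier coefficients $b_k$, then for every $\tau\in\Theta$ and every integer $m\ge1$,*
$$\|g-P_\tau g\|^2\ge\big(T-(m+1)B\big)\sum_k|b_k|^2\sin^2(\pi km\tau/\theta).$$

*Proof.* Assume $T>(m+1)B$ and put $q=g-P_\tau g$. Since $P_\tau g$ is $\tau$-periodic,
$$g(t+m\tau)-g(t)=q(t+m\tau)-q(t)\qquad\text{on }J=[-T/2,\ T/2-m\tau].$$
The right side has $L^2(J)$-norm at most $2\|q\|$. The left side is $\theta$-periodic, with coefficients of modulus $2|b_k\sin(\pi km\tau/\theta)|$. Apply (2.4). □

From now on we write $s=g+h$, where $g$ consists of the harmonics $|k|\le K$ of $s$. Thus $P_\theta g=g$.

#### 2.3.1 Global behavior

Suppose that $K\to\infty$ and $K\le T^{2/3}$. We show that, *on $\Omega_K$, the set $\mathcal B(e_K,1/4)$ contains $\theta$, and every competitor in it satisfies $|\tau-\theta|\lesssim1/T$.*

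Put $F=\sum_k|c_k|^2\in[\rho^2,L^2]$. By (2.1) with $R=Q_\tau$, (2.5) and (2.4),
$$\Lambda_K(\tau)=\|P_\tau s\|^2+o(T)=TF-\|s-P_\tau s\|^2+o(T).$$
Also $\|s-P_\theta s\|^2\le\|h\|^2\lesssim TK^{-2\beta}=o(T)$. So $\Lambda_K(\theta)$ and $\max_\Theta\Lambda_K$ both equal $TF+o(T)$. It follows that $\theta\in\mathcal E_K$, and that every $\tau\in\mathcal E_K$ satisfies $\|s-P_\tau s\|^2\le\delta L^2T+o(T)$.

For such a $\tau$, let $\eta$ be the distance from $\tau/\theta$ to $\mathbb Z$. If $\eta>0$, take $m=\lfloor1/(2\eta)\rfloor$. Then $m\eta\in[1/4,1/2]$, so $\sin^2(\pi m\tau/\theta)\ge1/2$. Lemma 2.3 applied to $s$, keeping only $k=\pm1$, gives
$$\rho^2\big(T-(m+1)B\big)\le\delta L^2T+o(T).$$
Since $\delta L^2<\rho^2$, this forces $m\gtrsim T$, that is, $\eta\lesssim1/T$.

Thus every point of $\mathcal E_K$ lies within $O(1/T)$ of a multiple of $\theta$, which is nonzero because $\tau\ge A$. As $\theta\in\mathcal E_K$, we get $e_K=\theta+O(1/T)$. The set $\mathcal B(e_K,1/4)=\Theta\cap(4e_K/5,\,4e_K/3)$ therefore contains $\theta$ and stays away from its other multiples. All competitors belong to $\mathcal E_K$, so the claim follows.

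#### 2.3.2 Local behavior

Let $K\le T^2$, and let $\tau$ be a competitor such that
$$|\tau-\theta|\lesssim1/T,\qquad K|\theta/\tau-1|\le1/2.\tag{2.6}$$
We show that, *on $\Omega_K$, (2.3) holds for some $u\in[0,1/2]$ with $u\asymp T|\tau-\theta|$.*

First, the high harmonics are almost orthogonal to the sieve. For $|k|\le K<|j|$, (2.6) gives $|j/\theta-k/\tau|\ge|j-k|/(2B)$. Using (2.5), the bound $|\int_Ie^{2\pi iyt}dt|\le1/|y|$ and the Cauchy–Schwarz inequality,
$$\|P_\tau h\|^2\le2\langle h,Q_\tau h\rangle\lesssim\frac1T\sum_{|k|\le K}\Big(\sum_{|j|>K}\frac{|c_j|}{|j-k|}\Big)^2\lesssim\frac1T\sum_{|k|\le K}\frac1{K+1-|k|}\lesssim\frac\ell T .$$
Together with (2.5) and $\|s\|+\|g\|\lesssim\sqrt T$, this yields
$$\|Q_\tau s-P_\tau g\|\lesssim1,\qquad\langle s,Q_\tau s\rangle=\|P_\tau g\|^2+O(\sqrt\ell).$$
The same estimates hold with $\theta$ in place of $\tau$. Put $R=Q_\tau-Q_\theta$ and $\Delta=\|g-P_\tau g\|$. Subtracting and using Pythagoras' theorem, we get
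$$\|Rs\|\le\Delta+O(1),\qquad-\langle s,Rs\rangle=\Delta^2+O(\sqrt\ell).$$
Since $R=(E_\tau-E_\theta)E_\tau^*+E_\theta(E_\tau-E_\theta)^*$, we also have
$$\|R\|_{HS}^2\lesssim\sum_j\|\varphi_{j,\tau}-\varphi_{j,\theta}\|^2\lesssim K\,(1\wedge KT|\tau-\theta|)^2.$$
As in Section 2.2, (2.2) now gives $\Delta^2\lesssim\ell+\sqrt{K\ell}\,(1\wedge KT|\tau-\theta|)$.

Take $m=\lfloor\kappa T\rfloor$ and $u=m|\tau-\theta|/\theta$, with a constant $\kappa>0$ so small that $(m+1)B\le T/2$ and $u\le1/2$. Then $u\asymp T|\tau-\theta|$, and Lemma 2.3 gives
$$\Delta^2\ge\frac T2\sum_{|k|\le K}|c_k|^2\sin^2(\pi ku).$$
This proves (2.3).

#### 2.3.3 Proof of Theorem 1.1 in the period model

*The case $\alpha\ge1/4$.* Here $K=K_\alpha\le T^{2/3}$. On $\Omega_K$, Section 2.3.1 shows that $\mathcal B(e_K,1/4)$ contains $\theta$ and that its competitors satisfy (2.6). By Section 2.3.2 and Lemma 2.2, they satisfy $T|\tau-\theta|\lesssim\ell^\gamma r_n$.

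*The case $\alpha<1/4$.* Work on $\Omega_{K_{1/4}}\cap\Omega_{K_\alpha}$. The same argument with $K=K_{1/4}=\lfloor T^{2/3}\rfloor$ and Lemma 2.2(a) gives
$$|\theta^*(K_{1/4})-\theta|\lesssim\sqrt\ell\;T^{-3/2-2(1-\alpha)/3}=o(T^{-2}).$$
So $\mathcal B(\theta^*(K_{1/4}),T^{-2})$ contains $\theta$. Since $K_\alpha=o(T^2)$, all its points satisfy (2.6) with $K=K_\alpha$. By Section 2.3.2 and Lemma 2.2, its competitors satisfy $T|\tau-\theta|\lesssim\ell^\gamma r_n=o(1/T)$.

In each of these maximizations, the competitors stay away from the excluded endpoints of the interval. The maximum is therefore attained, and it is attained at a competitor. This proves the theorem. □

*Remark.* The derivation of (2.3) does not use the last condition in (1.1). Keeping only $k=\pm1$ in (2.3) gives $u\lesssim\sqrt{\ell/n}$ whenever $K^3\le n$. This recovers Theorem 1.3 of [3], and also Theorem 1.5 there if its estimator is read as the localized one, $\theta^*(\lfloor T^{1/3}\rfloor)$.

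## 3 Proofs: lower bounds

This section proves Theorem 1.2 and is not needed for Theorem 1.1.

**The prior.** Let $G(0)=0$ and $G(m)=\max\{2\rho^2,\,Mm^{2-2\alpha}\mathbf 1_{m\ge K_0}\}$ for $m\ge1$. Define $b_k\ge0$ by $k^2b_k^2=G(k)-G(k-1)$, so that $b_k^2\lesssim k^{-1-2\alpha}$. For signs $w_k=\pm1$, put
$$f_w(t)=\sum_{k\ge1}w_kb_k\sqrt2\cos(2\pi kt).$$
The sum $\sum_{|k|\le m}k^2|c_k|^2$ equals $G(m)$ for $f_w$, and is at least $G(m)$ for every $f\in\mathcal S$. For $p\in\{0,\beta\}$,
$$\sum_{k\ne0}|k|^{2p}|c_k|^2=\sum_{m\ge1}\big(m^{2p-2}-(m+1)^{2p-2}\big)\sum_{|k|\le m}k^2|c_k|^2 .$$
So these norms are no larger for $f_w$ than for any member of $\mathcal S$. Since $\mathcal S$ is not empty, every $f_w$ belongs to it.

**The two hypotheses.** Let $0<\kappa<1/2$, $u=2\kappa\underline r_n$ and $N=\lfloor1/u\rfloor$. Let $\theta$ be the midpoint of $\Theta$ and $\tau=\theta+u/|I|$. We may assume that the signal under $\vartheta\in\{\theta,\tau\}$ is $\sum_kw_k\mu_k\psi_{k,\vartheta}$, where:

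- $\mu_k^2\lesssim nk^{-1-2\alpha}$, and $(\psi_{k,\vartheta})_{k\ge1}$ is orthonormal;
- the spaces $\operatorname{span}(\psi_{k,\theta},\psi_{k,\tau})$, $k\le N$, are mutually orthogonal;
- $\|\psi_{k,\tau}-\psi_{k,\theta}\|\lesssim ku$.

In the translation model, take $\psi_{k,\vartheta}=\varphi_{k,\vartheta}$.

In the period model, let $\omega(x)=3\sin^2(\pi x)/(\pi x)^2$, which exceeds 1 on $[-1/2,1/2]$. We replace the data by $\omega(t/T)f(t/\vartheta)\,dt+dW(t)$ on the whole line, and take norms in $L^2(\mathbb R)$. This can only help the statistician, who recovers the original model by restricting to $I$, dividing by $\omega(t/T)$ and adding independent noise. Take
$$\psi_{k,\vartheta}(t)=\sqrt{2/T}\;\|\omega\|^{-1}\,\omega(t/T)\cos(2\pi kt/\vartheta),\qquad\mu_k=\sqrt T\,\|\omega\|\,b_k .$$
The Fourier transform of $\psi_{k,\vartheta}$ is supported within $1/T$ of $\pm k/\vartheta$, and $|k/\tau-k/\theta|\lesssim1/T$ for $k\le N$. This gives the first two properties. The third follows from $\int x^2\omega(x)^2dx<\infty$.

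**The divergences.** Let $\mathbf M_\vartheta$ be the law of the data when the signs are independent and uniform. Let $\mathbf M^N_\vartheta$ be the same law with the harmonics $k>N$ removed. With respect to pure noise, whose expectation we denote by $\mathbf E_0$, harmonic $k$ contributes the density factor
$$p_{k,\vartheta}=e^{-\mu_k^2/2}\cosh\Big(\mu_k\int\psi_{k,\vartheta}\,dZ\Big),\qquad\mathbf E_0[p_{k,\vartheta}\,p_{k,\vartheta'}]=\cosh\big(\mu_k^2\langle\psi_{k,\vartheta},\psi_{k,\vartheta'}\rangle\big).$$
Since $r_n\le n^{-2/(1+4\alpha)}$ for every $\alpha$,
$$\chi^2(\mathbf M_\vartheta,\mathbf M_\vartheta^N)=\prod_{k>N}\cosh(\mu_k^2)-1\le\exp(Cn^2u^{1+4\alpha})-1\lesssim\kappa .$$

By orthogonality, $\mathrm{KL}(\mathbf M^N_\tau,\mathbf M^N_\theta)$ is a sum over $k\le N$. By convexity, the $k$-th term is at most $\mu_k^2\|\psi_{k,\tau}-\psi_{k,\theta}\|^2/2$. If $\mu_k\le1$, then $p_{k,\theta}\ge e^{-1/2}$, and $\mathrm{KL}\le\chi^2$ also bounds this term by
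$$\sqrt e\;\mathbf E_0(p_{k,\tau}-p_{k,\theta})^2=2\sqrt e\,\big\{\cosh(\mu_k^2)-\cosh(\mu_k^2\langle\psi_{k,\tau},\psi_{k,\theta}\rangle)\big\}\lesssim\mu_k^4\,\|\psi_{k,\tau}-\psi_{k,\theta}\|^2 .$$
Therefore
$$\mathrm{KL}(\mathbf M^N_\tau,\mathbf M^N_\theta)\lesssim u^2\sum_{k\le N}\big(nk^{1-2\alpha}\wedge n^2k^{-4\alpha}\big)\lesssim\begin{cases}n^2u^{1+4\alpha}&\text{if }\alpha<1/4,\\ n^2u^2\ell&\text{if }\alpha=1/4,\\ n^{3/(1+2\alpha)}u^2&\text{if }\alpha>1/4,\end{cases}$$
where in the last case the sum is split at $K_\alpha$. Each of these bounds is $O(\kappa)$.

For $\kappa$ small, Pinsker's inequality and the triangle inequality show that $\mathbf M_\theta$ and $\mathbf M_\tau$ are within $1/2$ in total variation. Under one of them, any estimator errs by at least $|\tau-\theta|/2=\kappa\underline r_n/|I|$ with probability at least $1/4$. The same then holds for some $f_w$. □

## 4 Appendix: proof of Lemma 2.1

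Fix $\tau$ and diagonalize $R$, with orthonormal eigenfunctions $\psi_j$ and eigenvalues $|\lambda_j|\le2$. The quantity to bound is
$$V=\sum_j\lambda_j(\xi_j^2-1+2a_j\xi_j),$$
where $a_j=\langle s,\psi_j\rangle$ and the $\xi_j=\int\psi_j\,dW$ are independent standard normal variables. For $|y|\le1/4$,
$$\log\mathbf E\,e^{y(\xi^2-1+2a\xi)}=-y-\tfrac12\log(1-2y)+\frac{2y^2a^2}{1-2y}\le4y^2(1+a^2).$$
Hence $\mathbf Ee^{zV}\le e^{4z^2\sigma^2}$ for $|z|\le1/8$, where $\sigma^2=\|Rs\|^2+\|R\|_{HS}^2$. Markov's inequality with $z=\pm\sqrt\ell/(\sigma+8\sqrt\ell)$ gives
$$\mathbf P\big(|V|>25\sqrt\ell\,(\sigma+8\sqrt\ell)\big)\le2e^{4\ell-25\ell}=2n^{-21}.$$
So, with probability $1-O(1/n)$, (2.1) holds at every point of a grid of mesh $n^{-20}$ in $\Theta$.

A crude Lipschitz bound fills the gaps. Let $Z$ start from 0. Then $\mathbf E\sup_I|Z|\lesssim n$, so $\sup_I|Z|\le n^2$ with probability $1-O(1/n)$. Let $\Omega_K$ be the intersection of the two events.

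Each $\varphi_{j,\tau}(t)$ is $O(n^5)$, and so are its derivatives $\partial_t$, $\partial_\tau$ and $\partial_t\partial_\tau$. On $\Omega_K$, integration by parts shows that $\int\varphi_{j,\tau}\,dZ$ and its $\tau$-derivative are $O(n^8)$. Thus $\Lambda_K'=O(n^{18})$. Also $\|\partial_\tau Q_\tau\|_{HS}=O(n^8)$ and $\|s\|^2=O(n)$. Both sides of (2.1) therefore change by $o(1)$ between neighboring grid points, and (2.1) holds on all of $\Theta$. □
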